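# Maxwell's demon in biochemical networks requires a positive feedback loop

Claude

*Autonomous unpublished manuscript*

**Biochemical feedback has been compared to Maxwell's demon, because the second law with information allows a controlled variable to absorb heat up to a limit set by the transfer entropy. That law does not say which circuits can use this allowance. Here we settle the question for a single variable in a nonlinear overdamped Langevin network, with independent additive noises and forces of bounded derivative. A pattern of activations and inhibitions admits steady heat absorption if and only if it contains a positive loop. This is a route from the variable back to itself, possibly revisiting other nodes, with an even number of inhibitions. More generally, the stationary second law needs only the transfer entropy into a set of nodes that meets every positive loop, and no other set suffices for the whole pattern. When all loops are negative, a loop whose gain is bounded below forces an explicit minimum release of heat. In particular, the standard two-variable circuit of sensory adaptation never acts as a demon on the kinase activity in a stationary state, however much information it transmits.**

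A controller that measures a fluctuating system can extract heat from the system's bath. The amount is limited by the information acquired [2], and for continuously operating networks by the transfer entropy or related information flows [3–5]. Ito and Sagawa [1] applied this principle to *E. coli* chemotaxis. They identified the robustness of the kinase activity with its heat absorption and bounded it by the transfer entropy to the methylation level. The negative feedback of adaptation then plays the part of the demon. They also proposed classifying signalling systems by such quantities.

An upper bound cannot show that a given circuit is able to profit from its information. Indeed, the stationary moments of the linear model in Ref. [1] give a negative heat absorption, and Matsumoto and Sagawa [6] found that the learning rate of the methylation level is negative there. Loos and Klapp [7] computed when small linear networks act as demons, and Leighton [8] asked how likely this behaviour is in large complex systems. These results leave open whether nonlinear kinetics, longer cascades or external driving could turn negative feedback into a demon.

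In this article, we show that the answer is decided by the signs in the wiring diagram. We build on two earlier ideas. Munakata, Rosinberg and Tarjus [9,10] showed that time reversal makes feedback with memory acausal, and that the Jacobian of the acausal dynamics enters the second law. They evaluated it for linear systems. Thomas's rule [11–13] states that a network without positive cycles cannot have several nondegenerate steady states. Our observation is that Thomas's mechanism applies to entire time-reversed histories. It gives global control of the acausal dynamics, and of its Jacobian, in nonlinear networks of any size.

## Results

**Model.** We consider finitely many variables $x^v$, $v\in V$, which are even under time reversal and obey

$$dx^v_t=F^v(t,x_t)\,dt+\sqrt{2T^v_t}\,dW^v_t .\tag{1}$$

The Wiener processes $W^v$ are independent, and the intensities $T^v_t$ are positive and continuous. The forces and their first derivatives in $x$ are continuous, and these derivatives are bounded.

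One variable, $a$, is the target, and $m$ denotes all the others. The initial state is independent of the noise and has a finite second moment and a conditional density $p[a_0|m_0]$. A *stationary state* is an invariant distribution with finite second moment, for time-independent coefficients. These assumptions apply to Theorems 1–3.

**Feedback loops and their signs.** A *sign pattern* $G$ is a directed graph on $V$, without self-edges, whose edges carry signs. A network has pattern $G$ if, for all $u\ne v$:

- $\partial_uF^v\le0$ everywhere, unless $G$ has a positive edge $u\to v$;
- $\partial_uF^v\ge0$ everywhere, unless $G$ has a negative edge $u\to v$.

A non-monotonic interaction is represented by two parallel edges. The pattern does not restrict how $F^v$ depends on $x^v$ itself.

A *loop* is a walk $a\to v_1\to\dots\to v_L\to a$ with all $v_\ell\neq a$. The nodes $v_\ell$ may repeat. The sign of a loop is the product of its edge signs.

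**Heat and information flow.** The mean heat absorbed by $a$ per unit time is [14]

$$J^a_t=-\big\langle (F^a)^2+T^a_t\,\partial_aF^a\big\rangle .\tag{2}$$

This is the robustness of Ref. [1]. We say that the network acts as a *demon* on $a$ if $J^a>0$ in a stationary state. The entropy production attributed to $a$ during $[0,\tau]$ is

$$\sigma=\Sigma+\ln\frac{p[a_0|m_0]}{p[a_\tau]},\qquad \Sigma=\int_0^\tau\frac{F^a}{T^a_t}\,da_t+\int_0^\tau\partial_aF^a\,dt .$$

Here $\Sigma$ is the entropy given to the bath, written in Itô form, and $\langle\Sigma\rangle=-\int_0^\tau J^a_t\,dt/T^a_t$.

For a set $Y\subseteq V\setminus\{a\}$ with variables $y$, let $f^v_t=\langle F^v\mid y_s,\ 0\le s\le t\rangle$. The transfer entropy rate from the rest of the network into $Y$ [15], and its stochastic time integral, are

$$\mathcal T^Y_t=\sum_{v\in Y}\frac{\langle(F^v-f^v_t)^2\rangle}{4T^v_t},\qquad I_Y=\sum_{v\in Y}\int_0^\tau\left[\frac{F^v-f^v_t}{\sqrt{2T^v_t}}\,dW^v_t+\frac{(F^v-f^v_t)^2}{4T^v_t}\,dt\right].$$

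Both vanish if $Y$ is empty. Conditioning on $y_t$ alone, as in Ref. [1], can only increase $\mathcal T^Y_t$. In a stationary state, $\mathcal T^Y_t$ decreases to a limit $\mathcal T^Y$.

**Second law with signed loops.** Choose real constants $k,\lambda_v$ and constants $c_e\geq0$ such that

$$\partial_aF^a\le-k,\qquad \partial_vF^v\le-\lambda_v,\qquad s_e\,\partial_uF^v\le c_e$$

everywhere, where $e$ is an edge $u\to v$ of sign $s_e$. We define the *positive gain outside $Y$* by

$$\Lambda_Y(r)=\sum_{\text{positive loops avoiding }Y}\ \frac{\prod_e c_e}{\prod_{\ell=1}^L(\lambda_{v_\ell}+r)} ,\tag{3}$$

for $r$ such that all factors in the denominators are positive. Edges and nodes are counted with multiplicity.

**Theorem 1.** *If $r+\Lambda_Y(r)<k$, then for every $\tau>0$,*

$$\langle e^{-\sigma-I_Y}\rangle\le e^{\Lambda_Y(r)\tau},\tag{4}$$

*and in a stationary state,*

$$\frac{J^a}{T^a}\le\mathcal T^Y+\Lambda_Y(r).\tag{5}$$

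*In particular, if every positive loop meets $Y$, both inequalities hold with $\Lambda_Y=0$, whatever the coupling strengths.*

Taking $Y$ to be all of $m$ recovers the known stationary bound [1,4]. At the other extreme, if there is no positive loop, we may take $Y$ empty. Then $\langle e^{-\sigma}\rangle\le1$. When the Shannon entropies are finite, Jensen's inequality gives

$$\int_0^\tau\frac{J^a_t}{T^a_t}\,dt\le S[a_\tau]-S[a_0|m_0].\tag{6}$$

Apart from the initial correlation, this is the Clausius inequality of a system without feedback. The information acquired during the process does not appear.

For example, in a one-way ring with an odd number of inhibitions, no node absorbs heat in a stationary state, even if the temperatures differ. If $a$ is regulated by one negative and one separate positive branch, only the transfer entropy into the positive branch is needed.

**Classification of sign patterns.** The condition on $Y$ cannot be weakened.

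**Theorem 2.** *For any sign pattern $G$ and any $Y\subseteq V\setminus\{a\}$, the following are equivalent.*

*(i) Every positive loop meets $Y$.*

*(ii) $J^a/T^a\le\mathcal T^Y$ holds in every stationary state of every network with pattern $G$.*

*In particular, some network with pattern $G$ acts as a demon on $a$ if and only if $G$ has a positive loop.*

This criterion differs from Thomas's, which concerns simple cycles. Suppose that both two-cycles of $a\rightleftarrows m_1\rightleftarrows m_2$ are negative. Then $a\to m_1\to m_2\to m_1\to a$ is a positive loop, and a demon exists. It uses the undershoot of $m_1$ to reverse the sign of the feedback.

**Cost of negative feedback.** When all loops are negative, lower bounds on the couplings give a strictly positive cost.

**Theorem 3.** *Suppose that $G$ has no positive loop. Suppose also that the edges and nodes of one loop satisfy, everywhere,*

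$$s_e\,\partial_uF^v\ge \underline c_e>0,\qquad \partial_vF^v\ge-\bar\lambda_v,\qquad\partial_aF^a\ge-\bar k,$$

*with $\bar k,\bar\lambda_v\ge0$. Then every stationary state satisfies $-J^a/T^a\ge g_*$, where $g_*$ is the positive root of*

$$g_*\prod_{\ell=1}^L(g_*+\bar k+\bar\lambda_{v_\ell})=\prod_e\underline c_e .\tag{7}$$

**Sensory adaptation.** The chemotaxis model of Ref. [1] has

$$F^a=-\frac{a-\bar a(m,l_t)}{\tau^a},\qquad F^m=-\frac{a}{\tau^m},$$

where $l_t$ is the ligand signal. We allow any nonlinear $\bar a$ that meets our regularity assumptions and has $\partial_m\bar a\ge\alpha>0$. The only loop is negative, so (6) holds for all continuous ligand and noise protocols. In a stationary state, Theorem 3 and Eq. (2) give

$$\langle(a-\bar a)^2\rangle\ge\tau^aT^a(1+\tau^ag_*),\qquad g_*\Big(g_*+\frac1{\tau^a}\Big)=\frac{\alpha}{\tau^a\tau^m}.\tag{8}$$

The bound of Ref. [1] has minus the transfer entropy rate in place of $g_*$. It is correct, and it leaves room for an error below the noise floor $\tau^aT^a$. Inequality (8) shows that the error is always strictly above that floor.

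For $\alpha\tau^a\ll\tau^m$, we have $g_*\simeq\alpha/\tau^m$, the adaptation rate of the linear model. The kinase activity alone must then release at least about one $k_B$ of entropy per adaptation time. This complements the energy–speed–accuracy relation of Lan *et al.* [16]. The gain term in (5) and the bound (8) are both asymptotically attained (see Method).

**Discrete molecule numbers.** Now let each $x^v$ range over a finite interval of integers. The variables jump one at a time, by $\pm1$, at bounded rates $w^v_\pm(t,x)$. The rates of $a$ are positive within its range.

The sign pattern is defined by imposing on both $w^v_+$ and $-w^v_-$ the monotonicity previously imposed on $F^v$. In $\sigma$, the term $\Sigma$ becomes the sum of $\ln[w(a\to a'|m)/w(a'\to a|m)]$ over the jumps of $a$.

**Theorem 4.** *If such a jump network has no positive loop, then $\langle e^{-\sigma}\rangle\le1$ for every $\tau>0$.*

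This includes two-state receptors with finitely many methylation levels, provided that methylation favours activation and activity favours demethylation in the above sense.

## Discussion

To extract work from a fluctuation, a controller must move the potential in the direction in which the variable has moved. Homeostasis moves it the other way. Our results show that, within model (1), no nonlinearity, length of cascade or external protocol can overcome this conflict unless the wiring contains a positive loop.

The results also give an experimental test of wiring. The stationary heat $J^a$ can be obtained from the correlation and response functions of $a$ alone [19]. If model (1) applies, a positive value proves that a positive loop exists, even when all its other components are hidden.

Negative feedback can still reduce the variance of $a$, and information does limit that reduction [17]. Our theorems concern heat absorption, which is a different quantity. They do not apply to cold damping [18], where the target is a velocity and changes sign under time reversal. We have also not treated targets made of several interacting variables, or reactions that change two variables at once.

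## Method

**Outline of the derivation of inequality (4).** We discretize time and freeze the path of $Y$ and the noise of the remaining nodes other than $a$. The average of $e^{-\sigma-I_Y}$ is then bounded by an integral of backward transition probabilities of $a$. These are not normalized, because $a$ runs backward while its controller still runs forward.

The map from the path of $a$ to its backward noise has a Hessenberg Jacobian. Negative loops can only increase its determinant. Applying the same estimate to finite differences shows that the map is injective, and a change of variables completes the bound. Supplementary notes 1 and 2 give the details. Notes 3–5 prove Theorems 2–4.

**The linear two-variable model.** Let $F^a=-ka+bm$ and $F^m=ca-\lambda m$ be stable. The stationary moments satisfy

$$k\langle a^2\rangle=b\langle am\rangle+T^a,\qquad \lambda\langle m^2\rangle=c\langle am\rangle+T^m,\qquad (k+\lambda)\langle am\rangle=b\langle m^2\rangle+c\langle a^2\rangle .$$

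Substitution into (2) gives the known result (compare Refs. [1,7])

$$\frac{J^a}{T^a}=\frac{bc-b^2T^m/T^a}{k+\lambda}.$$

For $b,c,k,\lambda>0$, we have $\Lambda_\emptyset(r)=bc/(\lambda+r)$. With the best choice of $r$, the ratio of the two sides of (5) tends to one as $T^m\to0$ and then $bc\to0$.

For linear adaptation, $-J^a/T^a=\alpha/\tau^m+\alpha^2T^m/(\tau^aT^a)$. Its ratio to $g_*$ tends to one as $T^m\to0$ and then $\tau^a\to0$.

## Supplementary information

### Supplementary note 1 | The backward noise map

Let $h=\tau/n$ and $t_i=ih$, with $h$ so small that $h\sup|\partial_vF^v|<1$ for all $v$. Consider the Euler chain

$$x^v_{i+1}=x^v_i+hF^v(t_i,x_i)+\sqrt{2T^v_{t_i}}\,\Delta W^v_i .$$

Put $Z=V\setminus(Y\cup\{a\})$. Fix $m_0$, the noises of $Z$, the path of $y$ and the endpoint $a_n$. Then $m_i$ is a $C^1$ function of $a_0,\dots,a_{i-1}$. Define a map $(a_0,\dots,a_{n-1})\mapsto(\eta_0,\dots,\eta_{n-1})$ by

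$$\eta_i=a_i-a_{i+1}-hF^a(t_i,a_{i+1},m_i).$$

Let $\rho_i$ be the centred Gaussian density of variance $2hT^a_{t_i}$. Then $\rho_i(\eta_i)$ is the backward transition density from $a_{i+1}$ to $a_i$.

Take two paths of $a$, and denote differences by $\delta$. Since $\delta y=0$, we have exactly

$$\delta x^v_{i+1}=(1+hA^{vv}_i)\,\delta x^v_i+h\sum_{u\ne v}A^{vu}_i\,\delta x^u_i\qquad(v\in Z),$$

$$\delta\eta_i=\delta a_i-(1+hA_i^{aa})\,\delta a_{i+1}-h\sum_{u\in Z}A^{au}_i\,\delta x^u_i .$$

Here $A^{vu}_i$ is the average of $\partial_uF^v$ along the segment joining the two arguments of $F^v$. It therefore obeys the same bounds as $\partial_uF^v$. Iterating the first equation gives

$$\sum_{u\in Z}A^{au}_i\,\delta x^u_i=\sum_{j<i}K_{ij}\,\delta a_j .$$

The coefficient $K_{ij}$ is a sum over loops avoiding $Y$, and over residence times $\mu_1,\dots,\mu_L\ge1$ with sum $i-j$. Each term is the product of:

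- one factor $A^{vu}$ for each edge, where a nonzero factor is assigned to the edge of its own sign;
- for each $v_\ell$, a factor $h$ and $\mu_\ell-1$ positive factors $1+hA^{v_\ell v_\ell}$.

Thus each nonzero term has the sign of its loop. To sum over residence times, we will use

$$\sum_{\mu\ge1}h(1-h\lambda)^{\mu-1}(1+hr)^{-\mu}=\frac1{\lambda+r}\qquad(\lambda+r>0,\ h\lambda<1).\tag{9}$$

We have shown that $\delta\eta=\mathsf M\,\delta a$, where

$$\mathsf M_{ii}=1,\qquad \mathsf M_{i,i+1}=-(1+hA^{aa}_i),\qquad \mathsf M_{ij}=-hK_{ij}\quad(j<i),$$

and the other entries vanish. When the two paths coincide, $\mathsf M$ is the Jacobian matrix.

Let $D_i$ be the leading $i\times i$ minor of $\mathsf M$, with $D_0=1$. Expansion along the last row gives

$$D_{i+1}=D_i-h\sum_{j<i}K_{ij}B_{ij}D_j,\qquad B_{ij}=\prod_{l=j}^{i-1}(1+hA^{aa}_l)>0 .\tag{10}$$

Suppose that $D_n\ge D>0$ for all pairs of paths. Then $\delta\eta=0$ implies $\delta a=0$, so the map is injective. Its Jacobian determinant is at least $D$. Changing variables, we obtain

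$$\int\prod_{i=0}^{n-1}\rho_i(\eta_i)\,da_0\cdots da_{n-1}\le\frac1D .\tag{11}$$

### Supplementary note 2 | Proof of Theorem 1

*Determinant.* If no positive loop avoids $Y$, then $K_{ij}\le0$, and (10) immediately gives $D_n\ge1$.

In general, put $g=\Lambda_Y(r)$. Discard the negative loops in $K_{ij}$, and replace the remaining factors by the bounds $c_e$ and $1-h\lambda_v$. This gives $K_{ij}\le\kappa_{i-j}$ with $\kappa_\mu\ge0$. By (9),

$$\sum_\mu\kappa_\mu(1+hr')^{-\mu}=\Lambda_Y(r')\le g\qquad(r'\ge r).$$

Also, $B_{ij}\le(1-hk)^{i-j}$. Define $r_h$ by $1+hr_h=(1-hg)/(1-hk)$. Since $r_h\to k-g>r$, we have $r_h\ge r$ for small $h$.

Assume inductively that $D_{j+1}\ge(1-hg)D_j>0$ for all $j<i$. Then $D_j\le(1-hg)^{-(i-j)}D_i$, and (10) yields

$$D_{i+1}\ge D_i\Big[1-h\sum_\mu\kappa_\mu(1+hr_h)^{-\mu}\Big]\ge(1-hg)D_i .$$

Hence (11) holds with $D=(1-hg)^n$.

*Discrete inequality.* Let $n$ run through powers of two. For now, replace $f$ by an elementary process. By this we mean one that is constant on each interval of a dyadic partition, where it equals a bounded continuous function of finitely many values of $y$ at dyadic times up to the start of the interval.

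Let $P_i$ be the transition density of $y$ in the Euler chain, and let $Q_i$ be the same density with drift $f$. Let $\mathcal G_i$ be the forward transition density of $a$. Set

$$\Sigma^h=\sum_i\ln\frac{\mathcal G_i}{\rho_i(\eta_i)},\qquad I^h=\sum_i\ln\frac{P_i}{Q_i}.$$

Given $m_0$ and the noises of $Z$, the paths of $(a,y)$ have density $p[a_0|m_0]\prod_i\mathcal G_iP_i$. For any continuous probability density $q$, the conditional mean of $q(a_n)e^{-\Sigma^h-I^h}/p[a_0|m_0]$ is therefore at most

$$\int q(a_n)\prod_i\rho_i(\eta_i)\,Q_i\ da_0\cdots da_n\,dy_1\cdots dy_n .$$

The $Q_i$ depend only on $y$. Integrate first over $a_0,\dots,a_{n-1}$ using (11), and then over $a_n$ and $y$. This gives

$$\left\langle\frac{q(a_n)}{p[a_0|m_0]}\,e^{-\Sigma^h-I^h}\right\rangle\le\frac1D .\tag{12}$$

*Continuous time.* Because the forces are Lipschitz in $x$ and continuous in $t$, the Euler chain converges to the solution of (1) uniformly on $[0,\tau]$, in mean square. Write $\Delta_i=a_{i+1}-a_i$, $F_i=F^a(t_i,a_i,m_i)$, $F'_i=F^a(t_i,a_{i+1},m_i)$ and $T_i=T^a_{t_i}$. Then

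$$\Sigma^h=\sum_i\frac{F_i\Delta_i}{T_i}+\sum_i\frac{(F_i'-F_i)\Delta_i}{2T_i}+h\sum_i\frac{F_i'^2-F_i^2}{4T_i}.$$

The first sum converges in probability to $\int F^a\,da/T^a$. The second converges to $\int\partial_aF^a\,dt$, by the mean value theorem and the quadratic variation of $a$. The third has mean absolute value $O(\sqrt h)$. Similarly,

$$I^h=\sum_i\sum_{v\in Y}\left[\frac{(F^v-f^v)\Delta W^v_i}{\sqrt{2T^v}}+\frac{h(F^v-f^v)^2}{4T^v}\right]$$

converges in probability to the corresponding integral. Fatou's lemma carries (12) to continuous time, with right-hand side $e^{g\tau}$.

Elementary processes are dense in $L^2(dt\times dP)$ among the processes predictable from $y$. The Itô isometry and a second use of Fatou's lemma therefore extend the inequality to the true $f$.

As $q$ is arbitrary, the measure $B\mapsto\langle\mathbf 1_B(a_\tau)e^{-\Sigma-I_Y}/p[a_0|m_0]\rangle$ is at most $e^{g\tau}$ times Lebesgue measure. We may thus take $q$ to be the density of $a_\tau$, which exists by Girsanov's theorem. This proves (4).

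*Stationary state.* Over one unit of time, the process has finite relative entropy with respect to the force-free process with the same initial law. The latter ends with a bounded density. Hence the stationary law has a density with $S[x]>-\infty$. Second moments bound $S[a]$ and $S[m]$ from above, so all these entropies are finite. Jensen's inequality applied to (4) gives

$$\tau\,\frac{J^a}{T^a}\le S[a]-S[a|m]+\int_0^\tau\mathcal T^Y_t\,dt+g\tau .$$

Dividing by $\tau$ and letting $\tau\to\infty$ proves (5). ∎

### Supplementary note 3 | Proof of Theorem 2

Theorem 1 shows that (i) implies (ii). Suppose that (i) fails. We construct a network with $\mathcal T^Y=0$ and $J^a>0$. In it, a large value of $a$ launches a sequence of pulses along a positive loop, and the last pulse pushes $a$ upward.

*Construction.* Take a shortest positive loop avoiding $Y$, and let $s_\ell$ be the product of its first $\ell$ edge signs. The pairs $(v_\ell,s_\ell)$ are distinct, since otherwise a segment could be removed. Each node is therefore visited at most twice. Two visits to one node, which we call *twins*, have opposite signs, and their indices differ by at least two.

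Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $k,\epsilon>0$, put

$$d_\ell=1000^\ell,\qquad z_0=a-k^{-1/2},\qquad z_\ell=s_\ell x^{v_\ell},\qquad u=\theta(z_L).$$

For $a$ and the nodes of the loop, define

$$F^a=-ka+\epsilon u,\qquad F^v=-R_v(x^v)+\sum_{\ell:\,v_\ell=v}s_\ell\,\frac{20}{d_{\ell-1}}\,\theta(z_{\ell-1}).$$

For a node visited once, set $R_v(x)=x/d_\ell$. For a node visited twice, take $R_v$ smooth and increasing, with $R_v(0)=0$ and with $R_v(x)=x/d_\ell$ when $s_\ell x\ge1/2$, for each of its two indices $\ell$. All other nodes have $F^v=-x^v$. Set $T^a=1$, and $T^v=\epsilon$ for $v\ne a$.

This network has pattern $G$, because the $\ell$th edge has sign $s_{\ell-1}s_\ell$ (with $s_0=1$) and the last edge has sign $s_L$. The nodes of $Y$ have no inputs, so $\mathcal T^Y=0$.

Stationarity of $\langle a^2\rangle$ gives $k\langle a^2\rangle=1+\epsilon\langle ua\rangle$. Equation (2) then becomes

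$$J^a=\epsilon k\langle ua\rangle-\epsilon^2\langle u^2\rangle .\tag{13}$$

We first show that $\langle ua\rangle>0$ in every stationary state of the limiting system $\epsilon=0$.

*Return to rest.* In that system, $a$ is an Ornstein–Uhlenbeck process of variance $1/k$. Whenever $z_\ell\ge1/2$,

$$\dot z_\ell\le-\frac{z_\ell}{d_\ell}+\frac{20}{d_{\ell-1}}\theta(z_{\ell-1}).\tag{14}$$

A stationary process therefore has $z_\ell\le20000$ for $\ell\ge1$. It also has $z_\ell\ge0$ if $\ell$ has no twin.

Put $t_*=\ln(20000)\sum_{\ell=1}^Ld_\ell$. Applying (14) for $\ell=1,\dots,L$ in turn shows that, if $z_0\le1$ on $[-t_*,0]$, then $z_\ell(0)\le1$ for all $\ell$.

*Propagation.* Let $E$ be the event

$$z_0\le1\ \text{ on }[-t_*,0]\cup[6,d_L],\qquad z_0\ge2\ \text{ on }[\tfrac12,1],\qquad z_0(d_L)\ge0 .$$

We claim that on $E$, within the time interval $[0,d_L]$, each $\ell$ satisfies

$$\text{(a) } z_\ell(t)\le1\ \text{ for }t\ge6d_\ell,\qquad\text{(b) } z_\ell(t)\ge2\ \text{ for }d_\ell/2\le t\le d_\ell .$$

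Both hold for $\ell=0$. Assume them for all smaller indices. The drive of $z_\ell$ acts only before time $6d_{\ell-1}$, so $z_\ell\le1+120$. After that time, (14) gives exponential decay. Since $121e^{-5.99}<1$, (a) follows.

For (b), we check three cases.

- With no twin, $z_\ell\geq0$ and there is no opposing drive.
- With an earlier twin $j\le\ell-2$, apply (a) to $j$ and $j-1$. From time $d_{\ell-1}/2$ onward, $z_\ell=-z_j\ge-1$ and the opposing drive vanishes.
- With a later twin, $z_\ell(0)\ge-1$. The opposing drive is at most $20/d_{\ell+1}$, and its integral over $[0,d_\ell]$ is at most $0.02$.

In each case, $z_\ell(d_{\ell-1}/2)\ge-1.02$. During $[d_{\ell-1}/2,d_{\ell-1}]$, the drive adds $10$ by (b) for $\ell-1$. The restoring term removes at most $0.07$, and the opposing drive at most $0.02$. Hence $z_\ell(d_{\ell-1})\ge8$. It follows that $z_\ell\ge8/e-0.02>2$ on $[d_{\ell-1},d_\ell]$, which proves (b).

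*Positive correlation.* On $E$, we thus have $u=1$ and $a\ge k^{-1/2}$ at time $d_L$.

The probability that $z_0(-t_*)\in[-1,0]$ is of order $\sqrt k$ as $k\to0$. From such starting points, $dz_0=-(\sqrt k+kz_0)\,dt+\sqrt2\,dW$ converges uniformly to Brownian motion on the fixed interval $[-t_*,d_L]$. For each starting point, $E$ contains a tube of fixed width around a piecewise linear path of bounded slope. Hence $P(E)\ge c_0\sqrt k$ for small $k$, with $c_0>0$ independent of $k$. Writing $a^\pm$ for the positive and negative parts of $a$, we obtain $\langle ua^+\rangle\ge c_0$.

Let $\omega=\sup_{-t_*\le s\le0}(a_s-a_0)$. If $u(0)>0$ and $a_0<0$, the return to rest implies $\omega\ge k^{-1/2}+a_0^-$. Therefore $\langle ua^-\rangle\le\sqrt k\,\langle\omega^2\rangle$, and $\langle\omega^2\rangle$ stays bounded as $k\to0$. Fix $k$ so small that $\langle ua\rangle\ge c_0/2$.

*Restoring the noise.* Each variable has a bounded input and a restoring force that grows linearly. Stationary states therefore exist for $0<\epsilon\le1$, with uniformly bounded second moments. By Gronwall's inequality, their weak limit points as $\epsilon\to0$ are stationary for the limiting system. Since $ua$ is uniformly integrable, $\langle ua\rangle\ge c_0/4$ for small $\epsilon$. Equation (13) then gives $J^a\ge\epsilon kc_0/4-\epsilon^2$, which is positive for small $\epsilon$. ∎

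### Supplementary note 4 | Proof of Theorem 3

Take $Y$ empty. Every term of $K_{ij}$ is nonpositive, so (10) gives $D_i\ge1$. Keeping only the selected loop, we obtain $-K_{ij}B_{ij}\ge\chi_{i-j}\geq0$. By (9), for each $g>0$,

$$\sum_\mu\chi_\mu(1+hg)^{-\mu}=\frac{\prod_e\underline c_e}{\prod_\ell\big[\bar\lambda_{v_\ell}+(\bar k+g)/(1-h\bar k)\big]}.$$

Fix $0<g<g_*$. As $h\to0$, the right-hand side tends to a value greater than $g_*$.

Put $n_0=\lceil\tau_0/h\rceil$. The part of the sum with $\mu>n_0$ is at most $[(1+hg/2)/(1+hg)]^{n_0}$ times the full sum at $g/2$. For small $h$, this is at most $Ce^{-g\tau_0/4}$, with $C$ independent of $h$ and $\tau_0$. We can therefore fix $\tau_0$ such that, for all small $h$,

$$\sum_{\mu\le n_0}\chi_\mu(1+hg)^{-\mu}\ge g .$$

We claim that $D_i\ge(1+hg)^{i-n_0}$. This is clear for $i\le n_0$. For $i\ge n_0$, induction in (10) gives

$$D_{i+1}\ge D_i+h\sum_{\mu\le n_0}\chi_\mu D_{i-\mu}\ge(1+hg)^{i+1-n_0}.$$

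Using this bound in (12) and passing to the limit as in note 2, we find

$$\langle e^{-\sigma}\rangle\le e^{-g(\tau-\tau_0)} .$$

In a stationary state, Jensen's inequality and $\tau\to\infty$ give $-J^a/T^a\ge g$. Letting $g$ increase to $g_*$ completes the proof. ∎

### Supplementary note 5 | Proof of Theorem 4

Give each node an independent Poisson clock of rate $\nu\geq2\sup w^v_\pm$. When the clock of $v$ rings, draw a uniform mark $U\in[0,1]$ and replace $x^v$ by

$$\Phi^v(x,U)=x^v+\mathbf 1\{U<w^v_+/\nu\}-\mathbf 1\{U>1-w^v_-/\nu\}.$$

This realizes the process. A given mark permits a jump in only one direction, so $\Phi^v$ is nondecreasing in $x^v$. Its dependence on the other variables follows the sign pattern.

Condition on $m_0$, on all ring times, and on the marks of the nodes other than $a$. Suppose that the clock of $a$ rings $n$ times, and call the successive values $a_0,\dots,a_n$. The state $m_i$ at the update $a_i\to a_{i+1}$ is a function of $a_0,\dots,a_i$. Put

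$$\phi_i(b;a_0,\dots,a_i;U)=\Phi^a(b,m_i,U).$$

This function is nondecreasing in $b$. It is also nonincreasing in $a_0,\dots,a_i$. To see this, change the arguments of each $\Phi^v$ one at a time. Its difference becomes a linear combination of their differences, with a nonnegative diagonal coefficient and with other signs allowed by $G$. Expanding as in note 1, every contribution has the sign of a loop, and all loops are negative.

Let $P_i$ be the transition matrix of $a$ at this update. Then

$$\Sigma=\sum_i\ln\frac{P_i(a_i\to a_{i+1}|m_i)}{P_i(a_{i+1}\to a_i|m_i)},$$

since rings without a jump contribute zero. The conditional mean of $e^{-\sigma}$ is thus at most

$$\sum_{a_n}p[a_\tau=a_n]\sum_{a_0,\dots,a_{n-1}}\prod_iP_i(a_{i+1}\to a_i|m_i).$$

For independent uniform marks $U_i$, the inner sum is the expected number of solutions, with the given endpoint, of

$$a_i=\phi_i(a_{i+1};a_0,\dots,a_i;U_i),\qquad 0\le i<n .$$

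It remains to show that there is at most one solution. Suppose that two solutions $a$ and $a'$ first differ at $j$, with $a_j>a'_j$. Since $a_n=a_n'$, there is a first $i\ge j$ with $a_{i+1}\le a'_{i+1}$. Then $a_l\ge a'_l$ for all $l\le i$, and $a_i>a_i'$. The two monotonicity properties of $\phi_i$ give $a_i\le a'_i$, a contradiction. Hence $\langle e^{-\sigma}\rangle\le1$. ∎
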